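# A Birthday Hierarchy for Estimating and Certifying Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Counting collisions estimates the Rényi entropy $H_d$ of an integer order $d\ge2$ on $K$ symbols from about $K^{1-1/d}$ samples. This paper shows that, under two axioms, there is no other way to save a power of $K$. Call a functional an *uncertainty measure* if it is Schur-concave and grows by $\log M$ when an independent uniform $M$-ary symbol is appended. We prove three main results. (a) Such a measure can be estimated to every fixed accuracy from $O(K^a)$ samples, for one $a<1$, if and only if it is a Lipschitz function of $H_2,\dots,H_d$ for some $d$. The possible exponents are exactly $\{\frac12,\frac23,\frac34,\dots\}\cup[1,\infty]$. (b) Certifying $k$ bits of one measure, on all sources with $k+\Delta$ bits of another, takes either $\Theta(2^{k(1-1/d)})$ samples for an integer $d$, or at least $2^{k(1-o(1))}$. This holds for every fixed $\Delta$ outside a sequence of critical values, and we compute the positive ones for certifying smooth min-entropy from min-entropy. (c) For measures that are also stable under small relative perturbations, the birthday estimator or the plugin estimator attains the optimal exponent.

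**Keywords:** Rényi entropy; birthday paradox; sample complexity; majorization; smooth min-entropy

## 1. Introduction

### 1.1. Motivation and Background

The uncertainty of a source is measured in many ways. Information theory uses Shannon entropy, cryptography uses smooth min-entropy and guessing entropy, and ecology uses a range of diversity indices. The best-known family consists of the Rényi entropies

$$H_\alpha(p)\triangleq\frac1{1-\alpha}\log\sum_i p_i^\alpha .$$

In applications $p$ is unknown, and the alphabet is often so large that only a vanishing fraction of it is observed.

Given independent samples from $p$ and a measure $H$, we consider two tasks. *Estimation* asks for $H(p)$ up to an additive error. *Certification*, or one-sided estimation, asks for a test that rejects every source with $H(p)<k$ and accepts every sufficiently good source.

Skorski [1] solved both tasks for integer Rényi orders with *birthday estimators*, which count collisions. He argued that little is lost by this restriction: integer orders determine the distribution, control other entropies through smoothing and interpolation, and are cheaper to estimate. We ask how far this is true. Which notions of entropy can be learned from polynomially fewer samples than symbols, and are birthday estimators always the way to learn them?

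### 1.2. Related Work

Acharya, Orlitsky, Suresh and Tyagi [2] found that an integer order $d\ge2$ costs $\Theta(K^{1-1/d})$ samples, while non-integer orders cost at least $K^{1-o(1)}$. Distribution-dependent and adaptive bounds appear in [1,3,8,9]. Sharp rates are now known for integer orders [4], non-integer orders [5,6], and Shannon entropy [7]. The closest result to ours is due to Adibi and Krysta [6]. They extend the integer/non-integer dichotomy to $\log\sum_i f(p_i)$, for a fixed continuous $f$ that is positive away from zero and satisfies $f(x)\sim ax^r$ at zero, with $r>1$. Their class and ours share the Rényi entropies of finite order above one, but neither contains the other.

Three questions remain:

1. **No classification.** These results start from a formula for the target. Axiomatic treatments of entropy [12–14] avoid formulas, but do not address sample complexity.
2. **No converse for smoothing.** Collision probabilities give lower bounds on smooth min-entropy [15], at some loss in entropy. This leaves open how small the loss can be for a given sample budget and an arbitrary test.
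3. **Reliance on continuity.** Lower bounds by moment matching go back to [10,11], and Valiant [11] gives a nearly optimal tester for all symmetric properties that are suitably continuous in total variation. That hypothesis excludes the quantities studied here. Moving mass $K^{-1/4}$ can change $H_2$ by order $\log K$.

### 1.3. Our Contribution

We work with all functionals satisfying the two axioms of Definition 1, and assume no formula or continuity.

1. **A hierarchy for certification.** For any two measures and any non-critical fixed gap, the cost of certifying $k$ bits is either $\Theta(2^{k(1-1/d)})$ or at least $2^{k(1-o(1))}$. A deterministic sequence decides which case occurs (Theorem 1).
2. **A classification for estimation.** The measures with exponent below one are exactly the Lipschitz functions of finitely many integer orders $H_2,\dots,H_d$. For each of them, birthday estimators are optimal jointly in alphabet size, accuracy and confidence, for large alphabets and small errors (Theorem 2). For the remaining measures, under an additional stability condition, the plugin estimator attains the optimal exponent (Theorem 3).
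3. **Explicit consequences.** We find the exact trade-off between entropy loss and sample exponent for smooth min-entropy (Theorem 4), and settle the same question between two Rényi orders (Theorem 5). For additive functionals we obtain a classification without any monotonicity (Theorem 6).

The main new tool is Lemma 1, which turns approximate agreement of moments into exact agreement at a proportional cost in entropy. Its use of an auxiliary tensor factor is inspired by catalysis [16]. We take the variance bound from [1] and the moment-matching method from [2,10,11]. The proof of Theorem 3 adapts the low-frequency blindness argument of [11].

### 1.4. Organization

Section 2 gives definitions and known tools. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Basic Notation

Logarithms are binary and distributions are finitely supported. Functionals ignore the order of the entries and any zero entries. We write $\mathcal P_K$ for the distributions on $K$ symbols, $u_M$ for the uniform distribution on $M$ symbols, $\otimes$ for the product, and $\oplus$ for concatenation.

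For a non-negative vector $v$, let $P_j(v)\triangleq\sum_i v_i^j$. We write $v\sim_d w$ if $P_j(v)=P_j(w)$ for $j=1,\dots,d$. We put $h_d(p)\triangleq(H_2(p),\dots,H_d(p))$, and $\|\cdot\|$ denotes the maximum norm.

### 2.2. Uncertainty Measures

For non-negative vectors with equal sums, $v$ *majorizes* $w$, written $v\succ w$, if $\sum_i(v_i-s)_+\ge\sum_i(w_i-s)_+$ for all $s\ge0$. We use the following standard facts [18].

- Majorization is preserved by concatenating or tensoring with a common vector.
- A vector with at most $L$ entries majorizes the constant vector of length $L$ with the same sum.
- If the positive entries of $v$ are at least $t$ and the entries of $w$ are at most $t$, then $v\succ w$.
- Moving mass from entries at most $t$ to entries at least $t$ gives a majorizing vector. In particular, so does merging two entries.

**Definition 1.** *A real functional $H$ on distributions is an* uncertainty measure *if:*

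- *(Schur-concavity) $p\succ q$ implies $H(p)\le H(q)$;*
- *(Replication) $H(p\otimes u_M)=H(p)+\log M$ for all $p$ and $M$.*

The second axiom is the replication principle of diversity measurement [12]. Examples include $H_\alpha$ for $0\le\alpha\le\infty$, and the guessing entropy in the normalization $\log\sum_i(2i-1)p_i$, where $p_1\ge p_2\ge\cdots$. Another example is the *smooth min-entropy* with parameter $0<\tau<1$:

$$H_\infty^\tau(p)\triangleq-\log t,\qquad\text{where }\sum_i(p_i-t)_+=\tau .$$

The class is closed under adding constants and under finite minima, maxima and convex combinations.

### 2.3. Birthday Estimators

Let $\widehat P_j$ be the fraction of $j$-element subsets of an $n$-sample on which all observations coincide.

**Proposition 1** ([1], Theorem 1)**.** *For $n\ge j\ge2$ and $0<\eta<1$, the estimator $\widehat P_j$ is unbiased and*

$$\mathbf P\big[|\widehat P_j-P_j|>\eta P_j\big]\le\frac{2j^2}{n\eta^2P_j^{1/j}} .$$

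Put $\widehat H_j=-\frac1{j-1}\log\widehat P_j\in[0,\infty]$ and $\widehat h_d=(\widehat H_2,\dots,\widehat H_d)$. Apply Proposition 1 with $\eta/2$ to each $j\le d$, and use $P_j^{1/j}\ge P_d^{1/d}$. For $0<\eta\le1$ this gives

$$\mathbf P\big[\|\widehat h_d-h_d(p)\|>\eta\big]\le\frac{8d^3}{n\eta^2}\,P_d^{-1/d}.\tag{1}$$

Here $P_d^{-1/d}=2^{(1-1/d)H_d(p)}$, which is at most $K^{1-1/d}$ on $\mathcal P_K$.

### 2.4. Moment Matching

The next two facts are versions of standard tools [2,10,11]. We prove them in the form needed here.

**Proposition 2.** *For each $d\ge2$ there are $x\in\mathcal P_d$ and $\rho_d\in(0,1)$ with the following property. Whenever $|e_2|,\dots,|e_d|\le\rho_d$, some $y\in\mathcal P_d$ with all entries at least $\rho_d$ satisfies $P_j(y)=P_j(x)+e_j$ for $2\le j\le d$.*

A test *separates* two distributions on a common finite alphabet if it accepts every relabeling of one and rejects every relabeling of the other, each with probability at least $2/3$.

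**Proposition 3.** *Let $v\oplus f$ and $v\oplus g$ be distributions with $f\sim_d g$, where $d\ge1$ and $v$ may be empty. Suppose that each of $f,g$ takes at most $L$ distinct positive values, all at most $\lambda$. Then separating the two distributions requires*

$$n\ge\tfrac1{128}\min\big\{(L\lambda)^{-1},\ \lambda^{-d/(d+1)}\big\}$$

*samples.*

## 3. Results

### 3.1. From Approximate to Exact Moments

For uncertainty measures $G,H$, define the *ambiguity of order $d$* by

$$\omega_d(G,H)\triangleq\sup\{G(p)-H(q):\ p\sim_d q\}.$$

This sequence is non-increasing and starts from $\omega_1=\infty$. We denote its limit by $\omega_\infty$ and abbreviate $\omega_d(H)=\omega_d(H,H)$.

The definition concerns exactly equal moments, whereas samples reveal moments only approximately. The axioms close this gap.

**Lemma 1** (Transfer)**.** *For each $d\ge2$ there is $C_d\ge1$, depending only on $d$, such that all uncertainty measures $G,H$ and all distributions $p,q$ satisfy*

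$$G(p)-H(q)\le\omega_d(G,H)+C_d\,\|h_d(p)-h_d(q)\|.$$

The next lemma lets us dispense with a bound on the alphabet.

**Lemma 2.** *If $\omega_d(G,H)<\infty$, there is a constant $B$ such that $H(q)\ge H_d(q)-B$ for all $q$.*

The upper bounds in Theorems 1 and 2 all use the following procedure. We measure only its sample cost, not its running time.

> **Algorithm 1: BIRTHDAY CONFIDENCE SET**
>
> **Data:** an order $d$, a tolerance $\eta\in(0,1]$, and $n\ge d$ samples.
>
> Compute $\widehat h_d$, and let $S$ be the set of all distributions $q$ with $\|h_d(q)-\widehat h_d\|\le\eta$.
>
> **To certify $k$ bits of $H$:** reject if $H(q)<k$ for some $q\in S$, and accept otherwise.
>
> **To estimate $H$:** return $\frac12(\inf_S H+\sup_S H)$, or $0$ if $S$ is empty.

### 3.2. One-Sided Estimation

Let $N_{G,H}(k,\Delta)$ be the least sample size of a test that accepts every source with $G(p)\ge k+\Delta$ and rejects every source with $H(p)<k$, each with probability at least $2/3$. Sources are arbitrary finitely supported distributions on $\mathbb N$. The value is $\infty$ if no such test exists.

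**Theorem 1** (Birthday Hierarchy)**.** *Fix uncertainty measures $G,H$, a real gap $\Delta$, and an integer $d\ge2$. As $k\to\infty$:*

*(a) If $\Delta>\omega_d(G,H)$, then Algorithm 1 gives $N_{G,H}(k,\Delta)=O(2^{k(1-1/d)})$.*

*(b) If $\Delta<\omega_{d-1}(G,H)$, then $N_{G,H}(k,\Delta)=\Omega(2^{k(1-1/d)})$, even on alphabets of size $O(2^k)$.*

*Consequently,*

$$N_{G,H}(k,\Delta)=\Theta\big(2^{k(1-1/d)}\big)\qquad\text{whenever }\omega_d<\Delta<\omega_{d-1},$$

*and $N_{G,H}(k,\Delta)\ge2^{k(1-o(1))}$ whenever $\Delta<\omega_\infty$. The constants may depend on $G,H,\Delta,d$.*

Thus, below exponent one, the cost does not vary continuously with the gap. It stays constant on intervals and jumps between birthday exponents. The theorem does not in general determine the cost at the critical gaps $\omega_2,\omega_3,\dots,\omega_\infty$.

### 3.3. Classification of Efficiently Estimable Measures

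Let $n_H(K,\epsilon,\delta)$ be the least sample size for estimating $H$ on $\mathcal P_K$ with additive error $\epsilon$ and confidence $1-\delta$. The *exponent* of $H$ is

$$\kappa(H)\triangleq\sup_{\epsilon>0}\ \limsup_{K\to\infty}\frac{\log n_H(K,\epsilon,1/3)}{\log K}.$$

**Theorem 2** (Classification)**.** *Let $H$ be an uncertainty measure.*

*(a) For fixed $\epsilon$ with $\omega_d(H)<2\epsilon<\omega_{d-1}(H)$, we have $n_H(K,\epsilon,1/3)=\Theta(K^{1-1/d})$ as $K\to\infty$.*

*(b) We have $\kappa(H)<1$ if and only if $H$ is a function of $H_2,\dots,H_d$ for some $d$. This function is then automatically $C_d$-Lipschitz.*

*(c) In that case, let $d$ be the least such order. There are $K_0,\epsilon_0>0$ such that, for $K\ge K_0$, $\epsilon\le\epsilon_0$ and $\delta\le1/3$,*

$$n_H(K,\epsilon,\delta)=\Theta\big(K^{1-1/d}\epsilon^{-2}\log(1/\delta)\big).$$

*Moreover, an adaptive estimator with no knowledge of the alphabet achieves the same accuracy and confidence with $O(P_d^{-1/d}\epsilon^{-2}\log(1/\delta))$ samples in expectation. The constants in (c) depend only on $H$.*

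We have $\kappa(H_d)=1-1/d$ for integers $d\ge2$, and $\kappa(H_\alpha)=1/\alpha$ for $0<\alpha\le1$ [2,5,7]. Also $\kappa(H_0)=\infty$, since arbitrarily rare symbols change the support size. Together with Theorem 2, these examples give the following.

**Corollary 1.** *The exponents of uncertainty measures form exactly the set*

$$\Big\{\frac12,\frac23,\frac34,\dots\Big\}\cup[1,\infty].$$

**Remark 1** (Exponent One)**.** *Exponent one does not imply a lower bound of order $K/\log K$. Consider $H=\sum_{j\ge2}2^{1-j}H_j$. The first pair of distributions in Appendix A.9 shows that $\omega_d(H)=\infty$ for every $d$, so $\kappa(H)\ge1$. Yet truncating the sum at $d=\lceil2\log\log K\rceil$ and using (1) estimates $H$ to any fixed accuracy from $K\cdot2^{-\Omega(\log K/\log\log K)}$ samples.*

### 3.4. Birthday or Plugin

Call $H$ *stable* if, for every $c>0$, we have $H(p)-H(q)\to0$ as $K\to\infty$, uniformly over $p,q\in\mathcal P_K$ with $|q_i-p_i|\le K^{-c}p_i$ for all $i$. All Rényi entropies and the guessing entropy are stable. Smooth min-entropy is not, and the next theorem does not cover it.

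**Theorem 3** (Plugin Optimality)**.** *Let $H$ be a stable uncertainty measure, and let $b>\max\{1,\kappa(H)\}$ be real. If $\widehat p$ is the empirical distribution of $\lceil K^b\rceil$ samples, then for every $\epsilon>0$,*

$$\sup_{p\in\mathcal P_K}\mathbf P\big[|H(\widehat p)-H(p)|>\epsilon\big]\longrightarrow0 .$$

So for every stable measure, one of the two classical estimators attains the optimal exponent: the birthday estimator when $\kappa<1$, and the plugin estimator otherwise.

### 3.5. Applications

#### 3.5.1. Smoothing: Certifying Random Sources

Smooth min-entropy governs how much nearly uniform randomness can be extracted from a source [15]. Suppose that a healthy device has min-entropy at least $k+\Delta$, and that we wish to certify $k$ bits of smooth min-entropy. Let $T_m$ be the Chebyshev polynomial of degree $m$. For $d\ge2$, put

$$\Delta_d(\tau)\triangleq\log\max\Big\{1,\ \max_{z\ge1}\ z\big(1-\tau\,T_{d-1}(\sqrt z)^2\big)\Big\}.$$

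**Theorem 4** (Exact Smoothing Loss)**.** *For $0<\tau<1$ and $d\ge2$,*

$$\max\{0,\ \omega_d(H_\infty,H_\infty^\tau)\}=\Delta_d(\tau).$$

*Hence, for fixed $\tau$ and a fixed $\Delta>0$ different from all these thresholds,*

$$N_{H_\infty,H^\tau_\infty}(k,\Delta)=\Theta\big(2^{k(1-1/d_*)}\big),\qquad d_*=\min\{d\ge2:\Delta_d(\tau)<\Delta\}.$$

*For fixed $\Delta>0$ and $\tau\to0$, we have $d_*\sim\ln(1/\tau)\big/\big(2\operatorname{arcosh}2^{\Delta/2}\big)$.*

For example, $\Delta_2(\tau)=\log\frac1{4\tau}$ when $\tau\le1/4$. Any larger loss is achieved with $O(2^{k/2})$ samples, while any smaller loss requires $\Omega(2^{2k/3})$ samples, whatever the test.

**Remark 2** (Comparison to Prior Work)**.** *The usual bound $H_\infty^\tau\ge H_d-\frac{\log(1/\tau)}{d-1}$ [15] calls for an order of about $\log(1/\tau)/\Delta$. For small $\Delta$, Theorem 4 replaces the factor $1/\Delta$ by one of order $1/\sqrt\Delta$, and shows that this is optimal. A similar gain from Chebyshev polynomials is known in support size estimation [17].*

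#### 3.5.2. Interpolation between Rényi Orders

One may hope to certify a non-integer order cheaply by asking the test to accept only sources that are good in a higher order. This saves a power exactly when an integer order of at least two lies in between.

**Theorem 5.** *Fix $0\le\alpha\le\beta\le\infty$ and $\Delta>0$. If $[\alpha,\beta]$ contains an integer at least $2$, and $d$ is the least such integer, then $N_{H_\beta,H_\alpha}(k,\Delta)=\Theta(2^{k(1-1/d)})$. Otherwise $N_{H_\beta,H_\alpha}(k,\Delta)\ge2^{k(1-o(1))}$.*

#### 3.5.3. A Statistical Characterization of Integer Orders

Axiomatic descriptions of Rényi quantities combine additivity with conditions such as monotonicity [13,14]. Sample efficiency can replace those conditions, and it singles out the integer orders.

**Theorem 6.** *Let $F$ be any real functional with $F(p\otimes q)=F(p)+F(q)$. Let $0\le a<1$, and suppose that $n_F(K,\epsilon_K,1/3)=O(K^a)$ for some $\epsilon_K=o(\log K)$. Then there are real constants $c_j$ such that*

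$$F=\sum_{2\le j\le1/(1-a)}c_jH_j .$$

By (1), every such combination can be estimated to any fixed accuracy from $O(K^a)$ samples, so the converse also holds.

## 4. Conclusions

Under Schur-concavity and replication, birthday estimators account for every estimation exponent below one, and for every such certification exponent at a non-critical fixed gap. This gives a precise justification for studying integer orders. It also determines what smoothing and interpolation can obtain from them.

Several questions are left open: the cost at critical gaps, sharp values of the constants $C_d$, efficient implementations of Algorithm 1 for general measures, and whether Theorem 3 needs stability.

## Appendix A. Proofs

### Appendix A.1. Proof of Proposition 2

Choose $x\in\mathcal P_d$ with distinct positive entries. The Jacobian of $(P_1,\dots,P_d)$ at $x$ is the scaled Vandermonde matrix $(jx_i^{j-1})$, which is invertible. Apply the inverse function theorem, keeping $P_1=1$, and take $\rho_d$ small enough. □

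### Appendix A.2. Proof of Proposition 3

Suppose that a test separates the distributions with $n$ samples. Put $s=8n$ and draw $\mathrm{Poi}(s)$ samples. By Chebyshev's inequality, there are at least $n$ of them with probability at least $5/6$. In that case, relabel the alphabet uniformly at random and run the test on the first $n$ samples. Otherwise reject. The acceptance probabilities under the two distributions now differ by more than $1/4$.

Let $F_j$ be the number of symbols seen exactly $j$ times. Given the profile $(F_j)_{j\ge1}$, the relabeled sample is uniform over all sequences with that profile, under both distributions. Hence the two profile laws are at total variation distance more than $1/4$. The symbol counts are independent, and $v$ contributes in the same way to both profiles. So the same lower bound holds for the profiles of $f$ and $g$ alone.

Consider a group of $M$ entries of $f$ with a common value $z$. The number of these symbols that are seen is $\mathrm{Bin}(M,\pi)$, where $\pi=1-e^{-sz}\le s\lambda$. Their multiplicities are independent zero-truncated Poisson variables. We use the bound $d_{TV}(\mathrm{Bin}(M,\pi),\mathrm{Poi}(M\pi))\le\pi$ from [19].

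Replace the binomial variable by the Poisson one in each of the at most $L$ groups. This costs at most $Ls\lambda$ in total variation, and makes the $F_j$ independent Poisson variables with means

$$\mu_j(f)=\sum_i e^{-sf_i}\frac{(sf_i)^j}{j!}=\sum_{r\ge j}(-1)^{r-j}\binom rj\frac{s^rP_r(f)}{r!}.$$

Do the same for $g$. We may assume $2s\lambda\le1$, since otherwise the claim holds. The distance between the two Poisson products is at most

$$\sum_{j\ge1}|\mu_j(f)-\mu_j(g)|\le\sum_{r>d}\frac{(2s)^r\lambda^{r-1}}{r!}\le2s(2s\lambda)^d .$$

Therefore $16Ln\lambda+16n(16n\lambda)^d>1/4$. One of the two terms exceeds $1/8$, which gives the claim. □

### Appendix A.3. Proof of Lemma 1

Let $\xi=\|h_d(p)-h_d(q)\|$. We may assume $\xi>0$. The numbers $a_j=\ln(P_j(q)/P_j(p))$, for $2\le j\le d$, satisfy $|a_j|\le d\xi$.

For an integer $M\ge1$ and $y\in\mathcal P_d$, define the nearly uniform distribution

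$$r_y=\frac1M\big(\underbrace{1,\dots,1}_{M-1},y_1,\dots,y_d\big).$$

Then

$$u_M\succ r_y\succ u_{M+d-1},\qquad M^jP_j(r_y)=M-1+P_j(y).\tag{A1}$$

Take $x$ and $\rho_d$ from Proposition 2, and put

$$\ell=\lceil2d\xi M/\rho_d\rceil,\qquad e_j=(e^{a_j/\ell}-1)\,(M-1+P_j(x)).$$

Since $|a_j/\ell|\le\rho_d/(2M)\le1/2$, we have $|e_j|\le2M|a_j/\ell|\le\rho_d$. Proposition 2 therefore gives $y$ with $P_j(r_y)=e^{a_j/\ell}P_j(r_x)$ for $2\le j\le d$. Moments multiply under products, so

$$p\otimes r_y^{\otimes\ell}\ \sim_d\ q\otimes r_x^{\otimes\ell}.$$

By (A1) and the two axioms,

$$G(p\otimes r_y^{\otimes\ell})\ge G(p)+\ell\log M,\qquad H(q\otimes r_x^{\otimes\ell})\le H(q)+\ell\log(M+d-1).$$

Hence

$$G(p)-H(q)\le\omega_d(G,H)+\ell\log\Big(1+\frac{d-1}M\Big).$$

As $M\to\infty$, the last term tends to $2d(d-1)\xi/(\rho_d\ln2)$. The lemma follows with $C_d=3d^2/\rho_d$. □

### Appendix A.4. Proof of Lemma 2

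Put $t=2^{-H_d(q)}\le1$, so that $P_d(q)=t^{d-1}$. As long as two positive entries are smaller than $t$, merge them. The result $q'$ majorizes $q$, and has at most $1/t+1\le2/t$ positive entries. All merged entries are below $2t$, so

$$P_d(q')\le t^{d-1}+(2t)^{d-1}\le(3t)^{d-1}.$$

Rényi entropy is non-increasing in its order. Thus $H_d(q)-\log3\le H_j(q')\le H_d(q)+1$ for $2\le j\le d$. With $M=\lceil1/t\rceil$, it follows that $\|h_d(q')-h_d(u_M)\|\le3$. By Lemma 1,

$$H(q)\ge H(q')\ge G(u_M)-\omega_d-3C_d\ge H_d(q)+G(u_1)-\omega_d-3C_d .\qquad\square$$

### Appendix A.5. Proof of Theorem 1

**(a)** Choose $\eta\in(0,1]$ with $\omega_d+2C_d\eta<\Delta$, and take $B$ from Lemma 2. By (1), some $n=O(2^{k(1-1/d)})$ ensures that $p\in S$ with probability at least $2/3$, for every source with $H_d(p)\le k+B+3$. There are three cases.

- Suppose that $H(p)<k$. Then $H_d(p)<k+B$ by Lemma 2. The test rejects whenever $p\in S$.
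- Suppose that $G(p)\ge k+\Delta$ and $H_d(p)\le k+B+3$. If $p\in S$, Lemma 1 gives $H(q)\ge G(p)-\omega_d-2C_d\eta>k$ for all $q\in S$. The test then accepts.
- Suppose that $G(p)\ge k+\Delta$ and $H_d(p)>k+B+3$. Rejection requires some $q\in S$ with $H(q)<k$, and hence $\widehat H_d\le k+B+1$. This forces $\widehat P_d\ge4P_d(p)$, which has probability at most $1/4$ by Markov's inequality.

**(b)** Fix $p\sim_{d-1}q$ with $G(p)-H(q)>\Delta$. For all large $k$ there is an integer $M=\Theta(2^k)$ with

$$k+\Delta-G(p)\le\log M<k-H(q).$$

A valid test accepts every relabeling of $p\otimes u_M$ and rejects every relabeling of $q\otimes u_M$. These distributions agree in their first $d-1$ moments. They take a bounded number of values, all at most $1/M$. Proposition 3 gives $n=\Omega(M^{1-1/d})$.

If $\Delta<\omega_\infty$, part (b) applies for every $d$, which gives the last assertion. □

### Appendix A.6. Proof of Theorem 2

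#### Appendix A.6.1. Parts (a) and (b), and the Upper Bound in (c)

By Lemma 1, the values of $H$ on $S$ lie in an interval of length $\omega_d(H)+2C_d\eta$. When $p\in S$, the error of Algorithm 1 is therefore at most

$$\omega_d(H)/2+C_d\eta.\tag{A2}$$

With (1), this proves the upper bound in (a).

Now suppose only that $2\epsilon<\omega_{d-1}(H)$. Fix $p\sim_{d-1}q$ in some $\mathcal P_L$ with $H(p)-H(q)>2\epsilon$, and put $M=\lfloor K/L\rfloor$. An $\epsilon$-accurate estimator separates $p\otimes u_M$ from $q\otimes u_M$. By Proposition 3 it needs $\Omega(K^{1-1/d})$ samples. This completes (a).

The same lower bound shows that $\kappa(H)\ge1$ if $\omega_d(H)>0$ for every $d$. Otherwise $\omega_d(H)=0$ for some $d$, which means precisely that $H$ is a function of $h_d$. Lemma 1 shows that this function is $C_d$-Lipschitz.

In this case, take $\eta=\epsilon/C_d$ in (A2), for $\epsilon\le1$, and take the median of $O(\log(1/\delta))$ independent runs. By (1), this gives the upper bound in (c). In particular $\kappa(H)<1$, which completes (b).

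#### Appendix A.6.2. The Lower Bound in (c)

By minimality of $d$, there are $p\sim_{d-1}q$ with $g=|H(p)-H(q)|>0$. Their $d$-th moments differ because $\omega_d(H)=0$. We may thus assume $P_d(q)-P_d(p)=s^d$ with $s>0$.

Let $p\in\mathcal P_L$ and $M=\lfloor(K-1)/L\rfloor$. Consider the path

$$p_\theta=\big(\cos^2\theta\cdot(p\otimes u_M)\big)\oplus(\sin^2\theta),\qquad0\le\theta\le\theta_*,$$

where $\theta_*\in(0,\pi/2)$ is defined by $\sin^2\theta_*=sM^{-(1-1/d)}$. For $2\le j\le d$, as $K\to\infty$,

$$M^{j-1}P_j(p_{\theta_*})=\cos^{2j}\theta_*\cdot P_j(p)+s^jM^{j/d-1}\longrightarrow P_j(q).$$

By Lemma 1, $H(p_{\theta_*})-H(q\otimes u_M)\to0$. Hence $|H(p_{\theta_*})-H(p_0)|\ge g/2$ for $K\ge K_0$.

For $\epsilon\le g/5$, divide $[0,\theta_*]$ into $J=\lfloor g/(5\epsilon)\rfloor$ equal parts. At the endpoints of some part, the values of $H$ differ by more than $2\epsilon$. The Bhattacharyya coefficient of these two distributions is $\cos(\theta_*/J)$.

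The estimator distinguishes them with both errors at most $\delta$. The coefficient is multiplicative under products and does not decrease under data processing, so

$$\cos^n(\theta_*/J)\le2\sqrt{\delta(1-\delta)}.$$

For $\delta\le1/3$, this gives $n=\Omega(J^2\theta_*^{-2}\log(1/\delta))=\Omega(K^{1-1/d}\epsilon^{-2}\log(1/\delta))$.

#### Appendix A.6.3. Adaptive Estimation

We find the sample size by waiting for a collision, an idea used in [8]. Put $b=P_d^{-1/d}$, and let $T$ be the first time at which some symbol has appeared $d$ times. A union bound gives

$$\mathbf P[T\le b/4]\le(b/4)^dP_d/d!\le1/32 .$$

By Proposition 1 with $\eta=1/2$, a block of $\lceil16d^2b\rceil$ samples contains a $d$-fold collision with probability at least $1/2$. Hence $\mathbf E T=O(b)$.

Run Algorithm 1 with $\eta=\epsilon/C_d$ on $\lceil256d^3T/\eta^2\rceil$ fresh samples. By (1) and (A2), it fails with probability at most $1/32+1/8<1/4$. The median of $O(\log(1/\delta))$ independent repetitions has the claimed confidence and expected cost. □

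### Appendix A.7. Proof of Theorem 3

Fix $a$ with $\max\{1,\kappa(H)\}<a<b$, and set

$$c=\frac{b-a}5,\qquad t=K^{-a-4c},\qquad\lambda=K^{-a-2c},\qquad\theta=K^{-c}.$$

Throughout, $K$ is large, and all $o(1)$ terms are uniform over the distributions involved. For each fixed $\epsilon$, we eventually have $n_H(3K,\epsilon,1/3)\le K^a$. This has the following consequence.

$(*)$ If $p,q\in\mathcal P_{3K}$ cannot be separated with $K^a$ samples, then $H(p)-H(q)=o(1)$. In particular, this holds when $d_{TV}(p,q)\le K^{-a-c}$.

#### Appendix A.7.1. Small Probabilities Matter Only through Their Sum

**Lemma A1.** *If $p=v\oplus f$ and $q=v\oplus g$ lie in $\mathcal P_K$, and all entries of $f$ and $g$ are at most $t$, then $H(p)-H(q)=o(1)$.*

**Proof.** Let $m\le Kt\le K^{-4c}$ be the common sum of $f$ and $g$. If $m\le\lambda/\theta=K^{-a-c}$, apply $(*)$. Assume now that $m>\lambda/\theta$. By symmetry, it suffices to show $H(p)\le H(q)+o(1)$.

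Let $f^+$ and $f^-$ be the constant vectors with sum $(1-\theta)m$ and with lengths $K$ and $\lfloor(1-\theta)m/t\rfloor$, respectively. The entries of $f^+$ are at most $t$, and those of $f^-$ lie in $[t,2t]$. We use the remaining mass $\theta m$ to equalize their moments.

Fix $D\ge2$ with $(a+2c)D/(D+1)>a$, and take $x\in\mathcal P_D$ from Proposition 2. Put $R=\lceil\theta m/\lambda\rceil$ and $\ell=\theta m/R\in[\lambda/2,\lambda]$. For $y\in\mathcal P_D$, let $w_y$ be the concatenation of $R$ copies of $\ell y$. For $2\le j\le D$,

$$\frac{|P_j(f^+)-P_j(f^-)|}{R\ell^j}\le\frac{m(2t)^{j-1}}{\theta m\,\ell^{j-1}}\le\frac{(4t/\lambda)^{j-1}}\theta\le4K^{-c}.$$

Proposition 2 thus gives $y$ with $f^+\oplus w_x\sim_D f^-\oplus w_y$. Define

$$p^+=v\oplus f^+\oplus w_x,\qquad p^-=v\oplus f^-\oplus w_y .$$

Both have at most $3K$ entries, because $R\le K^{1-3c}+1$. Outside $v$, each takes at most $D+1$ values, all at most $\lambda$. By Proposition 3, separating them requires $\Omega(\lambda^{-D/(D+1)})$ samples, which exceeds $K^a$. So $(*)$ gives

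$$H(p^+)\le H(p^-)+o(1).\tag{A3}$$

The entries of $w_y$ are at least $\lambda\rho_D/2\ge t$. Hence $f^-\oplus w_y\succ g$, and

$$H(p^-)\le H(q).\tag{A4}$$

Finally, the entries of $p$ that are at least $\lambda$ all lie in $v$, and have total mass $V\ge1-K\lambda\ge1/2$. Obtain $\widetilde p$ from $p$ by multiplying these entries by $1+\theta m/V$ and multiplying $f$ by $1-\theta$. Every relative change is at most $\theta$, so stability gives $H(p)=H(\widetilde p)+o(1)$.

The distribution $\widetilde p$ also arises from $v\oplus(1-\theta)f\oplus w_x$ by moving the mass of $w_x$ to entries of size at least $\lambda$. Therefore

$$\widetilde p\succ v\oplus(1-\theta)f\oplus w_x\succ p^+ .$$

It follows that $H(p)\le H(p^+)+o(1)$. Combine this with (A3) and (A4). □

#### Appendix A.7.2. Accuracy of the Plugin Estimator

Let $A=\{i:p_i\ge t/4\}$, $m=p(A^c)$ and $\widehat m=\widehat p(A^c)$. Since $K^bt=K^c$, Chernoff's bound shows that any fixed set $E$ of symbols satisfies the following, except with probability $\exp(-\Omega(K^{c/3}))$:

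- if $p(E)\ge t/4$, then $|\widehat p(E)/p(E)-1|\le K^{-c/3}$;
- if $p(E)<t/4$, then $\widehat p(E)\le t$.

With probability $1-o(1)$, this holds for $A^c$ and for all singletons. We work on that event.

If $m\ge t/4$, put $p'=\widehat p|_A\oplus(\widehat m/m)\,p|_{A^c}$. Stability gives $H(p')=H(p)+o(1)$, and Lemma A1 gives $H(p')=H(\widehat p)+o(1)$.

If $m<t/4$, put $p'=\frac{1-m}{1-\widehat m}\,\widehat p|_A\oplus p|_{A^c}$. Stability again gives $H(p')=H(p)+o(1)$. Moreover $d_{TV}(p',\widehat p)\le\max\{m,\widehat m\}\le t$, so $(*)$ gives $H(p')=H(\widehat p)+o(1)$. □

### Appendix A.8. Proof of Theorem 4

Write $m=d-1$, $\Lambda=2^{\Delta_d(\tau)}$ and $Q(z)=T_m(\sqrt z)^2$. Then $Q$ is a polynomial of degree $m$. It is non-negative on $[0,\infty)$ and at most $1$ on $[0,1]$.

**Upper bound on the ambiguity.** By the definition of $\Lambda$, we have $(z-\Lambda)_+\le\tau zQ(z)$ for all $z\ge0$. Let $p\sim_d q$ and $s=\max_ip_i$. Since $zQ(z)$ has degree $d$ and no constant term,

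$$\sum_i(q_i-\Lambda s)_+\le\tau\sum_iq_iQ(q_i/s)=\tau\sum_ip_iQ(p_i/s)\le\tau .$$

Thus $H_\infty^\tau(q)\ge H_\infty(p)-\log\Lambda$, and $\omega_d\le\Delta_d(\tau)$.

**Lower bound on the ambiguity.** Suppose that $\Lambda>1$. Then $\Lambda=z_*(1-\tau Q(z_*))$ for some $z_*>1$.

Consider the nodes $z_i=\cos^2\frac{i\pi}{2m}$, for $0\le i\le m$. We have $Q(z_i)=1$ for even $i$ and $Q(z_i)=0$ for odd $i$. Let $\ell_i$ be the value at $z_*$ of the $i$-th Lagrange basis polynomial. Its sign is $(-1)^i$, and $U(z_*)=\sum_i\ell_iU(z_i)$ for every polynomial $U$ of degree at most $m$. In particular, $Q(z_*)=\sum_{i\text{ even}}\ell_i$. It follows that

$$\mu=\frac1{Q(z_*)}\sum_{i\text{ even}}\ell_i\delta_{z_i},\qquad\nu=\frac1{Q(z_*)}\Big(\delta_{z_*}+\sum_{i\text{ odd}}|\ell_i|\delta_{z_i}\Big)$$

are probability measures with equal, positive moments of orders $1,\dots,m$.

For large $M$, build a distribution $p$ from $\mu$ as follows. For each atom $z>0$, take $\lfloor M\mu(\{z\})/z\rfloor$ entries equal to $z/M$. Spread the remaining mass equally over $M^2$ further entries. Build $q$ from $\nu$ in the same way.

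For $2\le j\le d$, both $M^{j-1}P_j(p)$ and $M^{j-1}P_j(q)$ tend to $\int z^{j-1}d\mu$. Hence $\|h_d(p)-h_d(q)\|\to0$. Clearly $H_\infty(p)\ge\log M$. For any $0<\Lambda'<\Lambda$, the entries $z_*/M$ alone give

$$\liminf_{M\to\infty}\sum_i\Big(q_i-\frac{\Lambda'}M\Big)_+\ge\frac{z_*-\Lambda'}{z_*Q(z_*)}>\tau .$$

So $H_\infty^\tau(q)\le\log M-\log\Lambda'$ for large $M$. Lemma 1 now yields $\omega_d\ge\log\Lambda'$, and we let $\Lambda'\to\Lambda$.

**The order $d_*$.** Put $\phi=\operatorname{arcosh}2^{\Delta/2}$, and recall that $Q(\cosh^2u)=\cosh^2(mu)$. Suppose that $\tau\cosh^2(m\phi)\ge1$. Then $z(1-\tau Q(z))$ is non-positive for $z\ge2^\Delta$, and is at most $(1-\tau)2^\Delta$ on $[1,2^\Delta]$. Hence $\Delta_d(\tau)<\Delta$. This shows that $d_*$ is finite and at most $\ln(1/\tau)/(2\phi)+O(1)$. The sample complexity now follows from Theorem 1.

Conversely, if $\Delta_d(\tau)<\Delta$, then every fixed $u>\phi$ satisfies

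$$\tau\cosh^2(mu)\ge1-2^\Delta/\cosh^2u>0 .$$

So $d_*\ge\ln(1/\tau)/(2u)-O(1)$ as $\tau\to0$. Letting $u\downarrow\phi$ gives the asymptotic formula. □

### Appendix A.9. Proof of Theorem 5

By Theorem 1, it suffices to show, for each $d\ge2$, that $\omega_d(H_\beta,H_\alpha)\le0$ when $[\alpha,\beta]$ meets $\{2,\dots,d\}$, and that $\omega_d(H_\beta,H_\alpha)=\infty$ otherwise.

If $j$ lies in this intersection and $p\sim_d q$, then $H_\beta(p)\le H_j(p)=H_j(q)\le H_\alpha(q)$. This proves the first claim.

For the second claim, by Lemma 1 it suffices to find pairs with $\|h_d(p)-h_d(q)\|$ bounded and $H_\beta(p)-H_\alpha(q)\to\infty$.

Consider a finite maximum $\psi(\gamma)=\max_i\{\sigma_i(\gamma-1)-c_i\}$, where $\sigma_i,c_i\ge0$ and $\min_ic_i=0$. Fix $E\ge\max_i(\sigma_i+c_i)$. For each $i$, take $\lceil M^{E-\sigma_i-c_i}\rceil$ entries of weight $M^{\sigma_i}$, and normalize. The total weight is $\Theta(M^E)$. Thus, for each fixed finite order $\gamma\ne1$, the resulting distribution has

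$$H_\gamma=\Big(E-\frac{\psi(\gamma)}{\gamma-1}\Big)\log M+O(1).$$

We construct $p$ and $q$ from functions $\psi_p$ and $\psi_q$, with a common $E$. Lowering $\alpha$ or raising $\beta$ only strengthens the claim. There are three cases.

1. If $\alpha>d$, we may assume that $\alpha$ is finite. Take $\psi_p=0$, so that $p$ is uniform, and take $\psi_q=\max\{0,\gamma-d\}$.
2. If $j<\alpha\le\beta<j+1$ for an integer $j\ge2$, put $\chi(\gamma)=\frac{\gamma-\beta}{j+1-\beta}$. Take $\psi_p=\max\{0,\chi\}$ and $\psi_q=\max\{0,\gamma-j,\chi\}$.
3. If $\beta<2$, we may assume that $\alpha=0$ and $\beta>1$. Put $\chi(\gamma)=\frac{\gamma-\beta}{2-\beta}$. Take $\psi_p=\max\{0,\chi\}$ and $\psi_q=\max\{\gamma-1,\chi\}$.

In each case, $\psi_p$ and $\psi_q$ agree at $2,\dots,d$. Also $H_\beta(p)=E\log M+O(1)$, while $\psi_q(\alpha)/(\alpha-1)>0$. Letting $M\to\infty$ gives the required pairs. □

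### Appendix A.10. Proof of Theorem 6

Put $d=\lfloor1/(1-a)\rfloor$, so that $a<d/(d+1)$. Let $p\sim_d q$ lie in $\mathcal P_L$, with $L\ge2$. For positive integers $B$ and $m$, put $M=L^{Bm}$ and $K=L^{(B+1)m}$. By Proposition 3, separating $p^{\otimes m}\otimes u_M$ from $q^{\otimes m}\otimes u_M$ requires at least

$$\tfrac1{128}\min\big\{L^{(B-1)m},\ L^{Bmd/(d+1)}\big\}$$

samples. For a sufficiently large fixed $B$, this grows faster than $K^a$ as $m\to\infty$. By additivity, we must then have $m|F(p)-F(q)|\le2\epsilon_K=o(m)$. Hence $F(p)=F(q)$.

If $d=1$, then $F$ is constant, and additivity forces $F=0$. If $d\ge2$, then $F=\varphi\circ h_d$, where $\varphi$ is additive on the semigroup $\Sigma$ of values of $h_d$.

By Proposition 2, the set $h_d(\mathcal P_d)\subset\Sigma$ contains an open ball. The group $\Sigma-\Sigma$ is therefore all of $\mathbb R^{d-1}$. The rule $\varphi(s-s')=\varphi(s)-\varphi(s')$ is well defined and extends $\varphi$ additively to this space.

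Fix an estimator for some large $K\ge d$. It has finitely many possible inputs. So there is $R$ such that, on every input, its output lies in $[-R,R]$ with probability more than $1/2$. Its accuracy guarantee then forces $|F|\le R+\epsilon_K$ on $\mathcal P_K$. Thus $\varphi$ is additive and bounded on a ball, and is therefore linear. □
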